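# ON THE SET OF FEASIBLE SOLUTIONS OF NONNEGATIVE MATRIX FACTORIZATIONS WITH A TOTALLY NONNEGATIVE FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set of feasible solutions (SFS) of a nonnegative $k\times n$ matrix $D$ of rank $s$ represents the columns of $Y$ in all exact nonnegative factorizations $D=XY^T$ with $s$ components. Geometric constructions of the SFS are known for $s\le 3$, and in general it is NP-hard to decide whether the SFS is empty. For several standard processes in chemistry the true factor $X$ is totally nonnegative. This paper determines the SFS in every rank under the constraint that $X$ is totally nonnegative. The constrained SFS is either empty or a union of $s$ convex polytopes, one for each column of $Y$. Each polytope is given by $sn$ explicit linear inequalities, which can be computed with a number of arithmetic operations polynomial in $k$, $n$ and $s$. The sets remain convex polytopes if other columns of $Y$ are prescribed. A uniqueness criterion follows, as does the contractibility of the constrained solution set. The corresponding sets for the columns of $X$ need not be convex.

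**Key words.** Nonnegative matrix factorization, total positivity, set of feasible solutions, multivariate curve resolution.

## 1. Introduction.

Let $D\in\mathbb R^{k\times n}$ be a nonnegative matrix of rank $s\ge2$. We consider exact nonnegative matrix factorizations (NMF)

$$D=XY^T,\qquad X\in\mathbb R^{k\times s},\quad Y\in\mathbb R^{n\times s},\quad X,Y\ge0. \tag{1.1}$$

In spectroscopy the columns $x_j$ of $X$ are concentration profiles and the columns $y_j$ of $Y$ are pure component spectra. Neymeyr and Sawall [16] study the *set of feasible solutions* (SFS), which represents all spectra that occur in (1.1).

The SFS is known in closed form for $s=2$ [14] and can be constructed geometrically for $s=3$ [2, 17]. For larger $s$ it is approximated numerically [10, 19]. Deciding whether (1.1) is solvable is NP-hard [23], and general exact methods need $(kn)^{O(s^2)}$ operations [1]. The topology of the solution set can be complicated [15], and is essentially arbitrary if the number of components may exceed the rank [20]. Conditions for uniqueness are treated in [9, 13]. In practice the ambiguity is reduced by constraints such as unimodality, whose effect is then computed by nonlinear optimization [22].

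The model problem of [16] is a consecutive reaction. Its concentration factor has a property which is not used there: all of its minors are nonnegative. Such a matrix is called *totally nonnegative* (TN). A matrix is *totally positive* (TP) if all of its minors are positive. We call (1.1) a **sequential factorization** if $X$ is TN. The rows of $D$ are taken in their given order, and $Y$ is only required to be nonnegative.

*What is the SFS if only sequential factorizations are admitted?*

### 1.1. Aim and organization of this paper.

The aim is to answer this question for exact data of any rank. Although the constraint adds exponentially many polynomial inequalities, it makes the problem polyhedral. If a sequential factorization exists, then there is a canonical one, $D=BZ^T$, which is found by Gaussian elimination. Theorem 4.1 states that a nonzero vector $y=\sum_l c_lz_l$ is the $i$th spectrum of a sequential factorization if and only if

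$$y\ge0,\qquad (-1)^{j-i}\sum_{l\ge j}c_lz_l\ge0\ \ (j>i),\qquad (-1)^{i-j}\sum_{l\le j}c_lz_l\ge0\ \ (j<i).$$

For $s=2$ this is the solution of Lawton and Sylvestre [14]. We know of no earlier shape constraint on $X$ for which the SFS has been determined in every rank.

Two ingredients have close predecessors. The matrix $B$ is the B-basis of Carnicer and Peña [3], which comes from curve design. Theorem 3.4 extends their construction to prescribed spectra. Further, the necessity of the alternating signs amounts to inequalities for partial Laplace expansions of TN matrices. Inequalities of this kind go back to Gantmacher and Krein and were extended by Fallat and Vishwakarma [7]. We derive the ones that we need by elimination, which also supplies the factorizations that prove sufficiency.

Section 2 explains where TN factors occur. Section 3 constructs the canonical factorization. Section 4 contains the main theorem and its consequences, Section 5 treats the model problem, and Section 6 gives the algorithm. Section 7 proves that prescribing spectra preserves the polytope property.

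## 2. Total nonnegativity in analytical chemistry.

Let $J=\operatorname{diag}(1,-1,1,\dots)$, let $e_j$ be the unit vectors, and let $e$ be the all-ones vector. We use the following classical facts, see [6].

- **(T1)** Nonnegative bidiagonal matrices and products of TN matrices are TN. Reversing the order of both the rows and the columns preserves this property. A matrix with first row $\gamma e_1^T$, $\gamma\ge0$, is TN if its other rows form a TN matrix.
- **(T2)** An invertible matrix $K$ is TN (TP) if and only if $JK^{-1}J$ is TN (TP). Then $K$ and $K^{-1}$ have positive diagonal entries. The product of a TP matrix and an invertible TN matrix is TP. The identity is a limit of TP matrices.
- **(T3)** (Whitney [24].) Let a TN matrix have the first row $(m_1,\dots,m_t,0,\dots,0)$ with $m_{t-1},m_t>0$. Subtracting $m_t/m_{t-1}$ times column $t-1$ from column $t$ gives a TN matrix.
- **(T4)** (Cryer [4].) If an invertible TN matrix equals $LU$, with $L$ lower triangular and $U$ unit upper triangular, then $U$ is TN.
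- **(T5)** (Fekete.) A matrix is TP if all minors with consecutive rows and consecutive columns are positive.
- **(T6)** (Johnson and Smith [11].) A row can be inserted into a TP matrix at any position so that the result is TP.

The next proposition collects known examples [12] in chemical language.

**PROPOSITION 2.1.** *The concentration matrix $X$ is TN for each of the following processes.*

1. *A chain $A_1\rightleftharpoons\dots\rightleftharpoons A_s$ of reversible or irreversible first-order reactions, started with $A_1$ alone and observed at times $0\le t_1<\dots<t_k$.*
2. *A stepwise equilibrium $X_{mj}=\beta_jh_m^{j-1}/\sum_l\beta_lh_m^{l-1}$ with $\beta_j>0$ and ligand concentrations $0<h_1<\dots<h_k$.*
3. *Gaussian elution profiles $X_{mj}=\exp(-(t_m-\mu_j)^2/w)$ of a common width $w>0$, with increasing $t_m$ and $\mu_j$.*

*Proof.* In the first case the rows of $X$ are, up to a positive factor, $e_1^T\exp(t_mG)$. The matrix $G$ is tridiagonal with nonnegative off-diagonal entries. For $t\ge0$ and large $N$ the matrix $I+tG/N$ is a product of two nonnegative bidiagonal matrices. Hence $\exp(tG)$ is TN. Now

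$$X(t_1,\dots,t_k)=\begin{pmatrix}e_1^T\\ X(t_2-t_1,\dots,t_k-t_1)\end{pmatrix}\exp(t_1G),$$

and the claim follows from (T1) by induction on $k$. In the other two cases $X$ is a generalized Vandermonde matrix up to positive scalings of its rows and columns. ∎

In all three cases the constraint holds whatever the values of the parameters are. It can fail for branched mechanisms and for peaks of unequal width.

## 3. A canonical representation of the factorization problem.

Let $D=U\Sigma V^T$ be a truncated singular value decomposition. As in [16], we assume that $D^TD$ is irreducible, so that $v=V(:,1)$ can be chosen positive. A spectrum $y$ is *normalized* if $v^Ty=1$. Then $y=V(1,\boldsymbol\alpha^T)^T$, and we identify $y$ with $\boldsymbol\alpha\in\mathbb R^{s-1}$.

**DEFINITION 3.1.** *The set $\mathcal M_i$ consists of the normalized $i$th spectra of all sequential factorizations of $D$. The* sequential SFS *is $\mathcal M^{\rm seq}=\mathcal M_1\cup\dots\cup\mathcal M_s$.*

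This is a subset of the SFS $\mathcal M$ of [16]. The sequential factorizations with normalized spectra form a compact set. Indeed, the defining conditions are closed, and $Y^Tv=e$ and $Xe=Dv$ bound the nonnegative factors.

We need one elementary observation. *In a TN matrix without zero columns, the first nonzero position of a column is a nondecreasing function of the column index.* Otherwise two columns and their first nonzero positions would give a negative $2\times2$ minor.

**LEMMA 3.2.** *Let $M$ be TN with $M_{pr}>0$, and let the columns $l\ge r$ vanish above row $p$. Subtract $M_{pl}/M_{pr}$ times column $r$ from each column $l>r$. The resulting matrix $M'$ is TN.*

*Proof.* We use induction on $p$. Zero columns can be ignored. By the observation, the positive entries of the first row then occupy the columns $1,\dots,t$ for some $t\ge0$.

Let $p=1$, so that $t\ge r$. Scale the columns $m_l$ so that these entries equal 1. Applying (T3) for $l=t,t-1,\dots,r+1$ replaces $m_l$ by $m_l-m_{l-1}$ and preserves total nonnegativity. Next add column $l-1$ to column $l$, successively for $l=r+2,\dots,t$. This gives $M'$, which is TN by (T1).

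Let $p>1$, so that $t<r$. By (T3) we can write $M=\widetilde MN$, where $\widetilde M$ is TN with first row $\gamma e_1^T$, and $N$ is a TN matrix which acts only on the first $t$ columns. Apply the induction hypothesis to $\widetilde M$ without its first row. Together with (T1), it shows that the elimination turns $\widetilde M$ into a TN matrix $\widetilde M'$. Hence $M'=\widetilde M'N$ is TN. ∎

By reversal of rows and columns, the last nonzero entry of column $r$ can be used in the same way to eliminate to the left. We now perform both eliminations, using only pivot columns outside a given set $S$.

**THEOREM 3.3.** *Let $X\in\mathbb R^{k\times s}$ be TN of rank $s$. Let $S\subseteq\{1,\dots,s\}$, and let $r_1<\dots<r_m$ be the indices outside $S$. Then $X=X^\circ E$ with the following properties.*

1. *$X^\circ$ is TN, $E\ge0$ is invertible, and $E(l,:)=e_l^T$ for $l\in S$.*
2. *The first and last nonzero positions $p_h$ and $q_h$ of $x^\circ_{r_h}$ satisfy $p_1<\dots<p_m$ and $q_1<\dots<q_m$. The column $x_l^\circ$ vanishes at all positions $\le p_h$ if $l>r_h$, and at all positions $\ge q_h$ if $l<r_h$.*
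3. *If $S$ is empty, then $E$ is TN.*

*Proof.* For $h=1,\dots,m$ let $p_h$ be the first nonzero position of the current column $r_h$, and apply Lemma 3.2 with the pivot $(p_h,r_h)$. The observation above guarantees the hypothesis. Afterwards all columns $l>r_h$ vanish at the positions $\le p_h$. Later steps preserve these zeros, and $p_1<\dots<p_m$.

Next, for $h=m,\dots,1$, eliminate to the left with the last nonzero position $q_h$ of the current column $r_h$. This column vanishes above $p_h$. Hence the second sweep changes neither the zeros at the top nor the numbers $p_h$. This proves the second statement.

Each step splits off a right factor $I+e_{r_h}\rho^T$ with $\rho\ge0$ and $\rho_{r_h}=0$. This proves the first statement.

If $S$ is empty, then the first sweep gives $X=X'U$ with $U$ unit upper triangular. The rows $p_1,\dots,p_s$ of $X'$ form an invertible lower triangular matrix $L$. Since $LU$ is a submatrix of $X$, the matrix $U$ is TN by (T4). The second sweep is treated by reversal. ∎

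We call $X^\circ$ the *$S$-reduction* of $X$. For a square matrix we have $p_h\ge h$ and $q_h\le|S|+h$. In this case

$$x_l^\circ\ \text{ vanishes at the positions }\ \begin{cases}\le h&\text{if } l>r_h,\\ \ge |S|+h&\text{if } l<r_h.\end{cases} \tag{3.1}$$

If $D=XY^T$ is sequential, then so is $D=X^\circ(Y^\circ)^T$ with $(Y^\circ)^T=EY^T$. The spectra $y_l$ with $l\in S$ are unchanged.

**THEOREM 3.4.** *All sequential factorizations of $D$ which share the spectra $y_l$, $l\in S$, have the same $S$-reduction, up to positive scaling of the columns outside $S$. Thus one of them has a cone of spectra which is contained in the cone of spectra of every other.*

*Proof.* Known spectra determine the span of the remaining profiles, cf. the complementarity theorem in [18]. Explicitly,

$$\mathcal W=\operatorname{span}\{x^\circ_{r_1},\dots,x^\circ_{r_m}\}=\{D\xi:\ y_l^T\xi=0\text{ for } l\in S\}.$$

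Likewise, for $l\in S$ the coset $x^\circ_l+\mathcal W$ consists of the vectors $D\xi$ with $y_{l'}^T\xi=\delta_{ll'}$ for $l'\in S$.

A nonzero vector $\sum_h\gamma_hx^\circ_{r_h}$ has the first nonzero position $p_{h'}$ and the last nonzero position $q_{h''}$. Here $h'\le h''$ are the smallest and the largest index with $\gamma_h\ne0$. Therefore $\mathcal W$ determines all $p_h$ and $q_h$. Moreover, $x^\circ_{r_h}$ spans the vectors in $\mathcal W$ with support in $[p_h,q_h]$.

Let $l\in S$, and let exactly $h$ of the indices $r_1,\dots,r_m$ be smaller than $l$. Two vectors in $x_l^\circ+\mathcal W$ with the zeros listed in Theorem 3.3 differ by an element of $\mathcal W$. If the difference were nonzero, it would satisfy $h'>h\ge h''$, which is impossible. So $X^\circ$ is determined. The last claim follows from $E\ge0$. ∎

For empty $S$ we call the reduction the **canonical factorization** and denote it by $D=BZ^T$. By the third part of Theorem 3.3 and by (T1), the sequential factorizations of $D$ are exactly those with

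$$X=BK,\qquad Z^T=KY^T,\qquad K\in\mathbb R^{s\times s}\text{ invertible and TN},\qquad Y\ge0. \tag{3.2}$$

The representation $X=BK$ is the theorem of Carnicer and Peña [3].

## 4. Properties of the sequential SFS.

In this section $D$ is assumed to have a sequential factorization. The canonical spectra $z_1,\dots,z_s$ form a basis of the row space of $D$.

**THEOREM 4.1.** *Let $1\le i\le s$ and $y=\sum_lc_lz_l\neq0$. Put*

$$u_i=y,\qquad u_j=(-1)^{j-i}\sum_{l\ge j}c_lz_l\ \ (j>i),\qquad u_j=(-1)^{i-j}\sum_{l\le j}c_lz_l\ \ (j<i). \tag{4.1}$$

*Then $y$ is the $i$th spectrum of a sequential factorization if and only if $u_1,\dots,u_s\ge0$. In particular, $\mathcal M_i$ is a convex polytope which is defined by $sn$ linear inequalities.*

*Proof.* Let $y=y_i$ in (3.2). We may replace $K$ by its $\{i\}$-reduction. By (3.1), column $l$ of $K$ then has its support in

$$\{l,l+1\}\ \text{ for } l<i,\qquad \{i\}\ \text{ for } l=i,\qquad \{l-1,l\}\ \text{ for } l>i.$$

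From $Z=YK^T$ we get $c^TK=e_i^T$. Thus $c^T$ is row $i$ of $K^{-1}$, and $(-1)^{j-i}c_j\ge0$ by (T2).

Let $j>i$, and let $\tilde c$ arise from $c$ by setting the entries before position $j$ to zero. A column $l<j$ of $K$ vanishes on the support of $\tilde c$. On the support of a column $l>j$ the vectors $\tilde c$ and $c$ agree, and $c^TKe_l=0$. Hence $\tilde c^TK=c_jK_{jj}e_j^T$, and

$$u_j=(-1)^{j-i}YK^T\tilde c=|c_j|K_{jj}\,y_j\ge0.$$

The case $j<i$ follows by reversal.

Conversely, let all $u_j$ be nonnegative. With $\gamma_j=(-1)^{j-i}c_j$ and $u_0=u_{s+1}=0$, the definition (4.1) gives

$$\gamma_jz_j=\begin{cases}u_{j-1}+u_j,& j<i,\\ u_{i-1}+u_i+u_{i+1},& j=i,\\ u_j+u_{j+1},& j>i.\end{cases} \tag{4.2}$$

Thus all $\gamma_j\ge0$ and $\gamma_i>0$. If $\gamma_j=0$ for some $j>i$, then $u_j=0$, and so $c_l=0$ for all $l\ge j$. The same holds to the left of $i$. Consequently $\gamma_j$ is positive exactly on an interval $[g,h]$ containing $i$, and $u_j=0$ outside this interval.

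Put $y_j=u_j$ for $j\in[g,h]$ and $y_j=z_j$ otherwise. Then $Y\ge0$, and (4.2) reads $Z^T=KY^T$. Up to a positive row scaling, $K$ arises from the identity by the following operations:

1. Add column $l-1$ to column $l$, for $l=h,h-1,\dots,i+1$.
2. Add column $l+1$ to column $l$, for $l=g,g+1,\dots,i-1$.

So $K$ is invertible and TN, and (3.2) gives a sequential factorization with $y_i=y$.

Finally, $c$ is an affine function of $\boldsymbol\alpha$, and $\mathcal M_i$ is bounded. ∎

**REMARK 4.2.** For $s=2$ the rows of $D$ can be sorted by their position in the planar cone which they generate. Then all $2\times2$ minors of any factor $X$ have the same weak sign. Every NMF is therefore sequential, possibly after its two components are exchanged, and Theorem 4.1 returns the two intervals of [14].

The unconstrained SFS can surround the origin [16]. The next result excludes holes for the sequential SFS.

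**COROLLARY 4.3.** *The set $\mathcal M^{\rm seq}$ has at least $2$ and at most $s$ connected components. Each component has the form $\mathcal M_i\cup\mathcal M_{i+2}\cup\dots\cup\mathcal M_j$ and is contractible.*

*Proof.* The set $\mathcal M_i$ contains the normalization of $z_i$. We have $c_i>0$ on $\mathcal M_i$, and $(-1)^{i-j}c_i\ge0$ on $\mathcal M_j$. Thus these sets are disjoint if $i-j$ is odd.

Let $i<l<j$ have equal parity. The inequalities for the tail sums in $\mathcal M_l$ occur among those of $\mathcal M_i$, and the inequalities for the head sums occur among those of $\mathcal M_j$. Hence $\mathcal M_i\cap\mathcal M_j\subseteq\mathcal M_l$. So the components are the stated chains. In such a chain, $\mathcal M_j$ meets the union of its predecessors in the nonempty convex polytope $\mathcal M_{j-2}\cap\mathcal M_j$. Contractibility follows by induction. ∎

**COROLLARY 4.4.** *The sequential factorization is unique up to scaling if and only if, for each $j<s$, neither of the supports of $z_j$ and $z_{j+1}$ contains the other.*

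*Proof.* Let $j=i\pm1$, and let the support of $z_j$ lie in that of $z_i$. For small $\tau>0$ the vector $z_i-\tau z_j$ satisfies the conditions of Theorem 4.1.

Conversely, let some $\mathcal M_i$ contain a vector $y$ which is not a multiple of $z_i$. By symmetry we may assume that the largest index $h$ with $c_h\ne0$ exceeds $i$. Then (4.2) gives $\gamma_{h-1}z_{h-1}\ge u_h=\gamma_hz_h$ with $\gamma_h>0$. So the support of $z_h$ lies in that of $z_{h-1}$. ∎

Both bounds in Corollary 4.3 are attained for every $s\ge3$. For a square matrix $D$ we have $B=I$ and $Z^T=D$. If $D=ee^T-I$, then Corollary 4.4 shows that $\mathcal M^{\rm seq}$ consists of $s$ points. If $D=ee^T+I/10$, then $z_i-\frac32z_{i+1}+z_{i+2}$ represents a point of $\mathcal M_i\cap\mathcal M_{i+2}$ for every $i\le s-2$, and there are two components.

The constraint is not symmetric in the two factors, and the sets of feasible profiles behave differently. For the first and the last component they are simplices.

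**PROPOSITION 4.5.** *Let $\rho_j=\max\{\tau:\ z_j\ge\tau z_{j-1}\}$. Up to scaling, the first profiles of the sequential factorizations are the vectors $Bw$ with*

$$w_1=1,\qquad 0\le w_j\le\rho_jw_{j-1}\quad(j=2,\dots,s).$$

*The last profiles are obtained by reversal.*

*Proof.* Let $w=Ke_1$ in (3.2), scaled so that $w_1=1$. Then

$$w_{j-1}z_j-w_jz_{j-1}=\sum_l(K_{j-1,1}K_{jl}-K_{j1}K_{j-1,l})\,y_l\ge0.$$

Conversely, write $w_j=\tau_jw_{j-1}$ with $0\le\tau_j\le\rho_j$. Let $K^{-1}$ be unit lower bidiagonal with the subdiagonal entries $-\tau_j$. Then $K$ is TN by (T2), its first column is $w$, and $y_j=z_j-\tau_jz_{j-1}\ge0$. ∎

**EXAMPLE 4.6.** For an intermediate component the set of profiles need not be convex. Let

$$D=\begin{pmatrix}1&2&1\\4&4&1\\2&1&1\end{pmatrix},$$

and consider second profiles $(\xi,1,\eta)^T$ near $\xi=\eta=2/7$. Elimination with the second column, as in Lemma 3.2, shows that it suffices to consider

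$$X=\begin{pmatrix}1&\xi&0\\a&1&b\\0&\eta&1\end{pmatrix},\qquad a,b\ge0,\quad a\xi+b\eta<1.$$

All these matrices are TN. Three entries of $X^{-1}D\ge0$ give

$$b(2\xi-\eta)\ge4\xi-1,\qquad a(2\eta-\xi)\ge4\eta-1,\qquad a+b\le1.$$

The other six entries are positive at $\xi=\eta=2/7$, $a=b=1/2$. Hence a nearby profile is feasible if and only if

$$\frac{4\xi-1}{2\xi-\eta}+\frac{4\eta-1}{2\eta-\xi}\le1,\qquad\text{that is,}\qquad 7(\xi+\eta)^2-4(\xi+\eta)\le15(\xi-\eta)^2.$$

This is the nonconvex side of a hyperbola.

## 5. The sequential SFS for the model problem.

The model problem of [16] is the reaction $A\to B\to C$ with the rate constants $2$ and $1$. With $\theta=\mathrm e^{-t}$ and unit initial concentration, its profiles are

$$\theta^2,\qquad 2\theta(1-\theta),\qquad(1-\theta)^2.$$

Let the sampling times $0=t_1<\dots<t_k$ correspond to $\theta_1>\dots>\theta_k$. The column space of $D$ consists of the quadratic polynomials on this grid. Thus $p_h=h$ and $q_h=k-3+h$, and the canonical profiles are

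$$b_1=(\theta-\theta_{k-1})(\theta-\theta_k),\qquad b_2=(\theta_1-\theta)(\theta-\theta_k),\qquad b_3=(\theta_1-\theta)(\theta_2-\theta).$$

Up to positive factors, the canonical spectra are

$$z_1^T=D(1,:),\qquad z_2^T=D(2,:)-\frac{b_1(\theta_2)}{b_1(\theta_1)}D(1,:),\qquad z_3^T=D(k,:).$$

Theorem 4.1 gives three polygons. Their elements are the normalizations of the following vectors, with $\beta,\gamma\ge0$:

$$\begin{aligned}
\mathcal M_1:&\quad z_1-\beta z_2+\gamma z_3, &&\gamma z_3\le\beta z_2\le z_1+\gamma z_3,\\
\mathcal M_2:&\quad z_2-\beta z_1-\gamma z_3, &&\beta z_1+\gamma z_3\le z_2,\\
\mathcal M_3:&\quad z_3-\beta z_2+\gamma z_1, &&\gamma z_1\le\beta z_2\le z_3+\gamma z_1.
\end{aligned}$$

By Proposition 2.1 each polygon contains the true spectrum of its component. If $t_2\to0$ and $t_{k-1}\to\infty$, then $b_1,b_2,b_3$ tend to multiples of the true profiles. For this model the canonical factorization therefore converges to the true one, up to scaling.

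## 6. Computation of the sequential SFS.

The following steps decide whether a sequential factorization exists and, if so, determine all sets $\mathcal M_i$.

1. Compute a column echelon form of $D$ from the top and one from the bottom. Their pivot rows are $p_1<\dots<p_s$ and $q_1<\dots<q_s$.
2. For each $h$, compute the vectors in the column space with support in $[p_h,q_h]$. They must form a line which is spanned by a vector $b_h$ with $b_h(p_h)=1$.
3. Solve $D=BZ^T$. Test whether $Z\ge0$ and whether $B$ is TN.
4. Write down the inequalities $u_j\ge0$ from (4.1) for each $i$.

By Theorem 3.4, no sequential factorization exists if step 2 or step 3 fails. Total nonnegativity can be tested by Neville elimination [5, 8]. Hence the number of arithmetic operations is polynomial in $k$, $n$ and $s$. The singular vectors are needed only to convert the coordinates $c$ into $\boldsymbol\alpha$. The largest and the smallest value of the normalized $i$th spectrum at a given frequency are solutions of linear programs in $s-1$ variables.

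**REMARK 6.1.** These statements concern exact data. As Section 5 shows, the canonical spectra can involve differences of neighboring rows, which are sensitive to noise. If $P$ is TN and $PD$ has rank $s$, then each sequential factorization of $D$ gives one of $PD$ with the same $Y$. Selecting well separated rows, or averaging over consecutive blocks of rows, therefore gives polytopes which enclose the sets $\mathcal M_i$. We do not give a perturbation analysis.

## 7. A convexity property for prescribed spectra.

Often some pure spectra are known in advance. The next theorem shows that the possible spectra of each remaining component still form a polytope.

**THEOREM 7.1.** *Let $S\subset\{1,\dots,s\}$ and $i\notin S$. Let the normalized spectra $y_l$, $l\in S$, occur together at these positions in a sequential factorization of $D$. Then the set $\mathcal P$ of normalized $i$th spectra of all such factorizations is a convex polytope with at most $sn+s^3$ facets.*

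*Proof.* We work with the factorizations $Z^T=KY^T$ from (3.2), and call one *admissible* if it has the prescribed spectra. Let $a_l^T$ be the rows of $K^{-1}$, so that $y_l=Za_l$. The vectors $a_l$ with $l\in S$ are fixed, and $a_i$ is the variable. Put $S'=S\cup\{i\}$ and $t=|S'|$. Let $r_1<\dots<r_{s-t}$ be the indices outside $S'$.

*Step 1: The other rows of the reduced inverse.* Fix $j=r_h$. The entries of the vectors $a_l$, $l\in S'$, at the positions $h+1,\dots,h+t-1$ form a $t\times(t-1)$ matrix. Let $\lambda_l$ be its maximal minors with alternating signs, where $\lambda_i=1$ if $t=1$. Then $\sum_l\lambda_la_l$ vanishes at these positions. So the vectors

$$\phi=\sum_{l\in S',\,l<j}\lambda_la_l,\qquad\psi=-\sum_{l\in S',\,l>j}\lambda_la_l$$

agree there. Define $f_j\in\mathbb R^s$ to equal $\psi$ at the positions $\le h+t-1$ and $\phi$ at the positions $\ge h+1$. This vector depends linearly on $a_i$.

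Let $K$ be any invertible TN matrix whose inverse has the rows $a_l^T$ for $l\in S'$, and let $K^\circ$ be its $S'$-reduction. The rows $(a_l^\circ)^T$ of $(K^\circ)^{-1}=EK^{-1}$ satisfy $a_l^\circ=a_l$ for $l\in S'$. By (3.1), a column $l>j$ of $K^\circ$ is supported at the positions $\ge h+1$. Thus $f_j^TK^\circ e_l=\phi^TK^\circ e_l=0$. A column $l<j$ is supported at the positions $\le h+t-1$, and $f_j^TK^\circ e_l=\psi^TK^\circ e_l=0$. Therefore

$$f_j=\mu_ja_j^\circ \tag{7.1}$$

for a scalar $\mu_j$. Since $a_j^\circ(j)>0$ by (T2), the sign of $\mu_j$ is that of the entry $f_j(j)$.

Suppose that all minors of the $t\times s$ matrix with the rows $a_l^T$, $l\in S'$, are nonzero. Then all $\lambda_l$ are nonzero, and at least one of $\phi,\psi$ is a nontrivial combination of these vectors. Such a combination has fewer than $t$ zero entries. But $f_j$ agrees with $\phi$ at $s-h\ge t$ positions, and with $\psi$ at $h+t-1\ge t$ positions. Hence $\mu_j\ne0$ in this case.

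*Step 2: Some admissible $K$ is TP.* Let $\Omega$ be the set of all $a_i$ for which the matrix

$$\big((-1)^{l+g}a_l(g)\big)_{l\in S',\ 1\le g\le s}$$

is TP. By (T2) this set is nonempty. By (T5) it is an open convex cone, defined by at most $s^3$ strict linear inequalities. Its closure $\overline\Omega$ is given by the weak inequalities, and so contains every admissible $a_i$.

For each $a_i\in\Omega$, (T6) and (T2) provide a TP matrix $K$ as in Step 1. Hence $f_j(j)\ne0$ on $\Omega$. Let $\epsilon_j$ be its constant sign. By continuity, $\epsilon_jf_j(j)\ge0$ on $\overline\Omega$. Consider the polyhedral cone

$$\Pi=\{a_i\in\overline\Omega:\ Za_i\ge0\ \text{ and }\ \epsilon_jZf_j\ge0\text{ for all } j\notin S'\}.$$

The reduction of an admissible factorization is admissible. Thus (7.1) shows that every admissible $a_i$ lies in $\Pi$. Conversely, let $a_i\in\Pi\cap\Omega$. Then $\epsilon_j\mu_j>0$, and (7.1) gives $Za_j^\circ\ge0$ for all $j\notin S'$. So $K^\circ$ is admissible.

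The set $\Pi\cap\Omega$ is nonempty by our assumption, and hence dense in $\Pi$. Since $\mathcal P$ is compact, it equals $\{Za_i:\ a_i\in\Pi,\ v^TZa_i=1\}$. This set is defined by at most $N=sn+s^3$ inequalities.

*Step 3: The general case.* Choose TP matrices $G_\varepsilon\to I$. Let $\mathcal P_\varepsilon$ be defined like $\mathcal P$, with $G_\varepsilon Z^T$ in place of $Z^T$ and with the same $v$ and the same prescribed spectra. Each admissible factorization gives

$$G_\varepsilon Z^T=(G_\varepsilon K)Y^T,$$

and $G_\varepsilon K$ is TP. So $\mathcal P\subseteq\mathcal P_\varepsilon$, and by Step 2 the set $\mathcal P_\varepsilon$ is defined by $N$ linear inequalities.

The normalized factors are bounded uniformly in $\varepsilon$. Therefore every limit of points of $\mathcal P_\varepsilon$ as $\varepsilon\to0$ lies in $\mathcal P$. In particular, $\mathcal P$ is convex.

Restrict to the affine hull of $\mathcal P$, and place the origin in the relative interior of $\mathcal P$. There the inequalities of $\mathcal P_\varepsilon$ can be written as $g^Tx\le1$ with uniformly bounded vectors $g$. Along a subsequence they converge to $N$ inequalities which hold on $\mathcal P$. A point which satisfies these strictly lies in $\mathcal P_\varepsilon$ for all small $\varepsilon$ of the subsequence, and hence in $\mathcal P$. As $\mathcal P$ is closed, the $N$ inequalities define it. ∎

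The inequalities are explicit under the assumption of Step 2. In the remaining case the proof gives only their existence.

**COROLLARY 7.2.** *If the set of sequential factorizations of $D$ with normalized spectra is nonempty, then it is contractible.*

*Proof.* Let $\mathcal F_j$ be the set of the tuples $(y_1,\dots,y_j)$ which occur in these factorizations, and let $\mathcal F_0$ be a point. These sets are compact and semialgebraic, and hence triangulable. By Theorem 7.1 the surjection $\mathcal F_j\to\mathcal F_{j-1}$ has convex polytopes as its fibers. Inductively, $\mathcal F_j$ is connected.

By Smale's theorem [21], a continuous surjection between connected compact polyhedra with contractible and locally contractible fibers is a homotopy equivalence. Thus $\mathcal F_s$ is contractible. Finally, $X$ is a continuous function of $Y$. ∎

## 8. Conclusion.

Total nonnegativity of the concentration factor holds for the model problem of [16] and for other standard processes, and imposing it requires no model parameters. Under this constraint the feasible spectra of each component form a convex polytope in every rank. Existence and uniqueness are decided by elimination, and the bands of feasible spectra are obtained by linear programming.

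Two problems remain open. The first is a perturbation theory for noisy data. The second is the complexity of deciding whether a given vector is a feasible profile of an intermediate component, where Example 4.6 rules out a description by linear inequalities.
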